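# Quadratic functional estimation versus testing under multiplicative measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds for estimating a quadratic functional of a density from noisy data usually come from two arguments: a comparison of two densities, and a reduction to goodness-of-fit testing. We ask whether they always find the minimax rate when $Y=XU$ is observed and the law of $U$ is known. Suppose that the relative deviations from a reference density range over a uniformly bounded ellipsoid, or over a uniformly bounded ball of type 2. Then the answer is yes at the level of polynomial exponents. This holds for every error distribution and every weighted $L^2$-functional of the Mellin transform that is bounded on the class. Our risk bound involves testing radii at other sample sizes, and we show that the radius at the given sample size does not suffice. For convex classes the answer is no. We consider errors whose Mellin transform has the same polynomial order on three vertical lines, which includes multiplicative censoring and direct observations. For every positive smoothness below the elbow we construct a centrally symmetric convex subset of a Mellin–Sobolev ball on which the weighted squared $L^2$-norm is polynomially harder to estimate than both arguments predict.

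*Keywords:* multiplicative measurement errors, quadratic functional, goodness-of-fit testing, elbow effect, minimax theory.

## 1 Introduction

We study the estimation of a nonnegative quadratic functional $\theta(f)$ of the density $f$ of a positive random variable $X$. The data are $n$ independent copies of $Y=XU$, where the positive error $U$ is independent of $X$ and has a known distribution. Let $r_n$ be the minimax root mean squared error over a class of densities. Two obstacles bound $r_n$ from below. First, two densities which cannot be told apart may have functionals differing by an amount $\ell_n$. Second, an estimator yields a goodness-of-fit test, so it cannot beat the squared radius of testing $\rho_n^2$. Thus
$$r_n\gtrsim \ell_n+\rho_n^2 .\tag{1.1}$$
This paper asks when (1.1) can be reversed.

The competition between the two terms produces the elbow effect, found for direct observations by Bickel and Ritov (1988). Donoho and Nussbaum (1990) and Fan (1991) treat diagonal functionals on quadratically convex sets in Gaussian noise. Cai and Low (2005) consider $\ell_p$- and Besov bodies, where nonquadratic estimators are needed, and relate their rates to testing. For indirect observations, testing and estimation are studied together by Butucea (2007) on the real line and by Kroll (2019) in a sequence model. Schluttenhofer and Johannes (2020) show for circular convolution that the minimax risk consists of a testing term and an elbow term. In these works a single basis or transform is adapted to the functional, the class and the error at once. For nonsmooth functionals, such as the $L^1$-norm, estimation is known to be harder than testing, see Lepski, Nemirovski and Spokoiny (1999).

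The multiplicative model contains the censoring model of Vardi (1989), in which $U$ is uniform on $(0,1)$. Brenner Miguel, Comte and Johannes (2021) estimate $f$ by a spectral cut-off of the Mellin transform. Neubert, Comte and Johannes (2024) use this approach for quadratic functionals, with the link to testing as one motivation. They prove upper bounds for errors with a nonvanishing Mellin transform and suitable moments, and leave lower bounds open. If the error is arbitrary and the support or the tails of $f$ are restricted, the Mellin transform no longer diagonalises the problem. It is then unclear whether testing can explain the estimation risk at all.

We first consider densities $f_0(1+u)$, where $u$ ranges over a uniformly bounded ellipsoid or ball of type 2. For every error law and every functional of the form (2.1) below that is bounded on the class, we prove
$$r_n\lesssim \ell_n+\sum_{k=0}^{2N}\rho_{2^{N-k}}\,\rho_{2^{N+k}},\qquad N=\lfloor\log_2n\rfloor .$$
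Hence (1.1) always gives the correct polynomial exponent on these classes. The sum cannot be replaced by its first term, even for ellipsoids and multiplicative censoring. The result does not cover the whole class of Neubert et al. (2024), which need not have an integrable envelope.

We then show that convexity cannot replace type 2. Let the error be ordinary smooth of order $p\ge0$ in the sense of Assumption 2, let $\theta$ be a weighted squared $L^2$-norm, and let $0<s<p+1/4$. We construct a centrally symmetric convex subset of a Mellin–Sobolev ball of smoothness $s$. On it, estimating $\theta$ is at least as hard as the usual rate for smoothness $s$ indicates. Testing any null hypothesis, however, is up to logarithms as easy as for a larger smoothness $\sigma$. For $s>p+1/8$ both terms in (1.1) are $O(n^{-1/2})$, and still no estimator attains the parametric rate.

Several tools are borrowed. Constructing estimators by duality goes back to Donoho and Liu (1991) and Donoho and Nussbaum (1990). See Juditsky and Nemirovski (2020) for general quadratic forms and Polyanskiy and Wu (2019) for linear functionals in mixture models. The $\chi^2$-bound for mixtures is due to Ingster (1993). The convex example combines random subspaces, as in Kashin (1977), with the soft covering idea of Wyner (1975) and Han and Verdú (1993). The main new ingredients are the comparison in Lemma 3.5 and the construction in Theorem 4.1.

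Section 2 fixes the model and defines the three quantities in (1.1). Section 3 proves the general upper bound and derives its consequences for rates. Section 4 contains the two counterexamples. Auxiliary results and some proofs are in the appendix.

## 2 Methodology

In this section we describe the model, the functional and the classes of densities. We then introduce the moduli through which estimation and testing are compared.

**The multiplicative measurement error model.** We observe independent copies $Y_1,\dots,Y_n$ of $Y=XU$. Until Section 4 the law of $U$ is arbitrary. In particular, it need not have a density or any moment.

Fix a reference density $f_0$ on $\mathbb R_+=(0,\infty)$. For a bounded function $u\ge-1$ with $\int uf_0=0$ put $f_u=f_0(1+u)$, and let $\mathbb P_u$ be the law of $Y$ when $X$ has density $f_u$. Then
$$\frac{d\mathbb P_u}{d\mathbb P_0}=1+Ku,\qquad Ku(y):=\mathbb E_0[u(X)\mid Y=y].$$
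The operator $K$ is linear and does not increase the supremum norm. It takes values in the space $\mathbb L$ of centred real functions in $L^2(\mathbb P_0)$. We write $\langle\cdot,\cdot\rangle_0$ and $\|\cdot\|_0$ for the inner product and norm of both $L^2(\mathbb P_0)$ and $L^2(\mathbb P_0\otimes\mathbb P_0)$.

**The functional.** For $c\in\mathbb R$ let $\mathcal M_c[f](t)=\int_0^\infty x^{c-1+2\pi it}f(x)\,dx$ be the Mellin transform, extended as a unitary map from $L^2(x^{2c-1}dx)$ to $L^2(\mathbb R)$. Given a measurable symmetric weight $\omega\ge0$, we consider, as in Neubert et al. (2024),
$$\theta(f)=\int_{\mathbb R}|\mathcal M_c[f](t)|^2\omega^2(t)\,dt .\tag{2.1}$$
For $\omega=1$ this is $\int f^2(x)x^{2c-1}dx$. Other weights give squared norms of derivatives or of the survival function. We also apply $\theta$ to signed functions. Put $q(u)=\theta(f_0u)$, and let $A$ be the real symmetric bilinear form with $A(u,u)=q(u)$. Then
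$$\theta(f_u)=q(1)+2A(1,u)+q(u).\tag{2.2}$$

**Assumption 1.** *Let $\mathcal H$ be a real normed space of Borel functions with $\int uf_0=0$ and $\sup|u|\le\|u\|_{\mathcal H}$, and let $\mathbb B$ be its closed unit ball.*

1. *The class is $\mathcal F=\{f_u:u\in\mathcal U\}$, where $\mathbb B\subseteq\mathcal U\subseteq L\mathbb B$ for some $L\ge1$, and $u\ge-1$ for all $u\in\mathcal U$.*
2. *We have $f_0\in L^2(x^{2c-1}dx)$, and $\theta$ is bounded on $\mathcal F$.*

The space $\mathcal H$ has *type 2 with constant* $\tau\ge1$ if
$$\mathbb E\Big\|\sum_i\gamma_iv_i\Big\|_{\mathcal H}^2\le\tau^2\sum_i\|v_i\|_{\mathcal H}^2$$
for all finite families $(v_i)$, where the $\gamma_i$ are independent standard normal variables. Inner product spaces, whose balls are ellipsoids, have $\tau=1$.

**Illustration 2.1.** After rescaling the norm, the following classes satisfy Assumption 1(1) with a space of type 2.

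(i) Let $f_0$ be arbitrary and let $\mathrm s$ be a positive symmetric weight with $1/\mathrm s\in L^2(\mathbb R)$. Take all densities $f_0(1+v-\int vf_0)$ with $\|\mathrm s\,\mathcal M_0[v]\|_{L^2}\le R$. This allows ordinary smooth and super smooth deviations from a density with any tail behaviour.

(ii) Take all densities on a compact interval of $\mathbb R_+$ whose Sobolev $W^{s,r}$-norm on that interval is at most $R$. Here $2\le r<\infty$, $s>1/r$, and $R$ exceeds the norm of the uniform density $f_0$. The space has type 2 because it is isomorphic to a subspace of an $L^r$-space.

**Estimation and testing problems.** Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The minimax risk and the two-point modulus are given by
$$r_n^2=\inf_{\hat\theta}\sup_{u\in\mathcal U}\mathbb E_u^n|\hat\theta-\theta(f_u)|^2,$$
$$\ell_n=\sup\big\{|\theta(f_u)-\theta(f_v)|:\ u,v\in\mathcal U,\ H^2(\mathbb P_u,\mathbb P_v)\le1/n\big\}.$$
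For $f_*\in\mathcal F$ consider testing $f=f_*$ against $\{f\in\mathcal F:\theta(f-f_*)\ge\rho^2\}$. The radius of testing $\rho_n(f_*)$ is the infimum of all $\rho>0$ for which some test has type I error plus maximal type II error at most $1/4$. An empty alternative contributes no error. We put $\rho_n=\rho_n(f_0)$, and $\rho_t=\rho_1$ for $0<t<1$.

**Strategy.** For $\varepsilon\ge0$ define
$$\begin{aligned}
\Omega_1(\varepsilon)&=\sup\big\{|A(w,v)|:\ w\in\mathbb B\cup\{1\},\ v\in\mathbb B,\ \|Kv\|_0\le\varepsilon\big\},\\
\Omega_2(\varepsilon)&=\sup\Big\{\Big|\sum_i e_iq(v_i)\Big|:\ \sum_i\|v_i\|_{\mathcal H}^2\le1,\ \Big\|\sum_ie_i\,Kv_i\otimes Kv_i\Big\|_0\le\varepsilon\Big\},\\
\Omega_+(\varepsilon)&=\sup\big\{\mathbb E\,q(Z):\ \mathbb E\|Z\|_{\mathcal H}^2\le1,\ \|\mathbb E[KZ\otimes KZ]\|_0\le\varepsilon\big\}.
\end{aligned}$$
In $\Omega_2$ the families are finite and $e_i\in\{-1,1\}$. In $\Omega_+$ the supremum runs over finite Gaussian sums $Z=\sum_i\gamma_iv_i$. Under Assumption 1 the three moduli are finite and nondecreasing. Rescaling $Z$, and using $\|\mathbb E[KZ\otimes KZ]\|_0\le\mathbb E\|Z\|_{\mathcal H}^2$, gives
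$$\Omega_+(t\varepsilon)\le t\,\Omega_+(\varepsilon)\quad\text{and}\quad\Omega_+(t)=\Omega_+(1)\qquad\text{for }t\ge1.\tag{2.3}$$

An estimator needs a small bias in both directions, which leads to the signs in $\Omega_2$. A test needs only a one-sided bound, which leads to $\Omega_+$. The task is to remove the signs.

## 3 Upper bound and rates

We first bound the estimation risk by radii of testing, and then compare rates.

### 3.1 Upper bound

**Theorem 3.1.** *Let Assumption 1 hold, and let $\mathcal H$ have type 2 with constant $\tau$. There is a constant $C_L$, depending only on $L$, such that for every law of $U$, every $n\ge3$ and $N=\lfloor\log_2n\rfloor$,*
$$C_L^{-1}\big(\ell_n+\rho_n^2\big)\ \le\ r_n\ \le\ C_L\Big(\ell_n+\tau^2\sum_{k=0}^{2N}\rho_{2^{N-k}}\,\rho_{2^{N+k}}\Big).$$
*The first inequality does not require type 2.*

**Remark 3.2.** Each summand pairs two sample sizes whose geometric mean is of order $n$. If the radii follow a power law, no summand exceeds the order $\rho_n^2$. The constant depends neither on the error nor on $c$ or $\omega$. The proof uses only that $q$ is a nonnegative quadratic form and that $Y$ arises from $X$ through a known Markov kernel.

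The proof rests on three lemmas. Below, $C_L$ may change from line to line.

**Lemma 3.3.** *Under Assumption 1 we have $\Omega_1(n^{-1/2})\le4\ell_n$. For $n\ge3$, uniformly over $u\in\mathcal U$, one can estimate $A(1,u)$ with root mean squared error at most $C_L\ell_n$, and $q(u)$ with root mean squared error at most $C_L(\ell_n+\Omega_2(1/n))$.*

*Proof.* Write $\Omega_1=\Omega_1(n^{-1/2})$ and $\Omega_2=\Omega_2(1/n)$. Let $w,v\in\mathbb B$ with $\|Kv\|_0\le n^{-1/2}$, and put $u_\pm=(w\pm v)/4$. Since $1+Ku_\pm\ge1/2$, we have $H^2(\mathbb P_{u_+},\mathbb P_{u_-})\le\|Kv\|_0^2/8\le 1/n$. Hence
$$|A(1+w/4,v)|=|\theta(f_{u_+})-\theta(f_{u_-})|\le\ell_n .$$
Applying this to $w$ and $-w$ gives $\Omega_1\le4\ell_n$.

By Lemma A.1 there is $z_0\in\mathbb L$ with $\|z_0\|_0\le\sqrt n\,\Omega_1$ and $|A(1,u)-\langle z_0,Ku\rangle_0|\le\Omega_1\|u\|_{\mathcal H}$. The average of the $z_0(Y_i)$ estimates $A(1,u)$ with bias at most $L\Omega_1$ and variance at most $(1+L)\Omega_1^2$.

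Next apply Lemma A.1 to the space of finitely supported real functions $x$ on $\mathcal H$. Use the seminorm $\sum_v|x(v)|\|v\|_{\mathcal H}^2$, the linear form $\sum_vx(v)q(v)$ and the map $x\mapsto\sum_vx(v)Kv\otimes Kv$. This gives a symmetric kernel $V\in\mathbb L\otimes\mathbb L$, which we also view as an operator on $\mathbb L$, such that
$$\|V\|_0\le n\Omega_2,\qquad |q(u)-\langle VKu,Ku\rangle_0|\le\Omega_2\|u\|_{\mathcal H}^2 .\tag{3.1}$$
By polarisation, $|A(u,v)-\langle VKu,Kv\rangle_0|\le2\Omega_2$ for $u,v\in\mathbb B$.

The statistic with kernel $V$ may have a large linear part, which we now correct. Put $\beta=L(\Omega_1+2\Omega_2)$ and consider the closed convex set
$$\mathcal D=\{z\in\mathbb L:\ |\langle z,Kv\rangle_0|\le\beta\text{ for all }v\in\mathbb B\}.$$
Fix $u\in\mathcal U$. The form $v\mapsto\langle VKu,Kv\rangle_0$ is bounded by $\beta$ on $\{v\in\mathbb B:\|Kv\|_0\le n^{-1/2}\}$. Lemma A.1 therefore shows that $VKu$ is within distance $\sqrt n\,\beta$ of $\mathcal D$.

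Take disjoint index sets $I_1,I_2,I_3$ of size $m=\lfloor n/3\rfloor\ge n/5$. Let $\hat z$ be a jointly measurable version of the projection of $m^{-1}\sum_{i\in I_3}V(Y_i,\cdot)$ onto $\mathcal D$. This average has mean $VKu$, and the projection is 1-Lipschitz. Thus
$$\mathbb E_u^n\|VKu-\hat z\|_0^2\le2n\beta^2+2(1+L)\|V\|_0^2/m .\tag{3.2}$$
Define
$$\hat q=\frac1{m^2}\sum_{i\in I_1,\,j\in I_2}V(Y_i,Y_j)-\frac1m\sum_{i\in I_1\cup I_2}\hat z(Y_i).$$
Given the third subsample, its mean is $\langle VKu,Ku\rangle_0-2\langle\hat z,Ku\rangle_0$. This differs from $q(u)$ by at most $L^2\Omega_2+2L\beta$. By Hoeffding's decomposition its conditional variance is at most
$$\frac{2(1+L)}m\|VKu-\hat z\|_0^2+\frac{(1+L)^2}{m^2}\|V\|_0^2 .$$
Now (3.1) and (3.2) give the claim. ∎

**Lemma 3.4.** *Under Assumption 1, $\Omega_+(1/n)\le50\rho_n^2$ for all $n\ge1$.*

*Proof.* Let $Z=\sum_i\gamma_iv_i$ be feasible for $\Omega_+(1/n)$, with $\mu=\mathbb Eq(Z)>0$. The Gram matrix of the $Kv_i$ has Frobenius norm $\|\mathbb E[KZ\otimes KZ]\|_0\le1/n$. Since $\mathbb Eq(Z)^2\le3\mu^2$, the inequalities of Paley–Zygmund and Markov show that the event
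$$E=\{q(Z)\ge\mu/2,\ \|Z\|_{\mathcal H}\le5\}$$
has probability at least $1/12-1/25\ge1/24$.

Let $\pi$ be the law of $Z/5$ given $E$. It is symmetric and concentrated on $\{u\in\mathbb B:q(u)\ge\mu/50\}$. Let $Z'$ be an independent copy of $Z$. By symmetry and Lemma A.2,
$$\begin{aligned}
\chi^2\Big(\int\mathbb P_u^n\,d\pi(u),\ \mathbb P_0^n\Big)&\le\iint\big[\cosh(n\langle Ku,Ku'\rangle_0)-1\big]\,d\pi(u)\,d\pi(u')\\
&\le24^2\,\mathbb E\big[\cosh(n\langle KZ,KZ'\rangle_0/25)-1\big]\\
&\le24^2\big[(1-5^{-4})^{-1/2}-1\big]<1 .
\end{aligned}$$
The total variation distance is thus at most $1/2$, and every test has error sum at least $1/2$. Hence $\rho_n^2\ge\mu/50$. ∎

The next lemma removes the signs. We split a signed covariance into blocks according to how well each direction is observed. The Cauchy–Schwarz inequality then moves an off-diagonal block to two diagonal blocks, one better observed and one worse observed. The dyadic bookkeeping resembles bilinear real interpolation (Lions and Peetre, 1964).

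**Lemma 3.5.** *Under the assumptions of Theorem 3.1, for an integer $N\ge1$ and $\varepsilon=2^{-N}$,*
$$\Omega_2(\varepsilon)\le10\tau^2\sum_{k=0}^{2N}\sqrt{\Omega_+(2^k\varepsilon)\,\Omega_+(2^{-k}\varepsilon)} .$$

*Proof.* Let $(v_i,e_i)_{i\le d}$ be feasible for $\Omega_2(\varepsilon)$. Introduce the $d\times d$ matrices
$$\mathbf A=(A(v_i,v_j)),\qquad\Gamma=(\langle Kv_i,Kv_j\rangle_0),\qquad J=\operatorname{diag}(e_i).$$
The first two are positive semidefinite, and $\operatorname{tr}\Gamma\le1$. For a matrix $S$ put
$$[S]=\|\Gamma^{1/2}S\Gamma^{1/2}\|_F=\Big\|\sum_{i,j}S_{ij}\,Kv_i\otimes Kv_j\Big\|_0 .$$
We know that $[J]\le\varepsilon$, and we have to bound $|\operatorname{tr}(\mathbf AJ)|$.

We first show that
$$\operatorname{tr}(\mathbf AS)\le\tau^2\,\Omega_+([S])\qquad\text{whenever }0\preceq S\preceq I.\tag{3.3}$$
Let $\xi\sim\mathcal N(0,S)$. Adding an independent $\mathcal N(0,I-S)$ vector and using Jensen's inequality gives $\mathbb E\|\sum\xi_iv_i\|_{\mathcal H}^2\le\mathbb E\|\sum\gamma_iv_i\|_{\mathcal H}^2\le\tau^2$. So $Z=\tau^{-1}\sum\xi_iv_i$ is feasible for $\Omega_+([S])$, which proves (3.3).

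For $0\le i<2N$ let $P_i$ be the spectral projection of $\Gamma$ for the interval $(4^{-i-1},4^{-i}]$. Put $P=\sum_iP_i$ and $Q=I-P$. The eigenvalues of $\Gamma$ on the range of $Q$ are at most $\varepsilon^4$, so $[Q]^2\le\varepsilon^4\operatorname{tr}\Gamma\le\varepsilon^4$. Also $[I]\le1$. Since $J-PJP=QJ+PJQ$, the Cauchy–Schwarz inequality and (3.3) give
$$|\operatorname{tr}\mathbf A(J-PJP)|\le2\sqrt{\operatorname{tr}(\mathbf A)\operatorname{tr}(\mathbf AQ)}\le2\tau^2\sqrt{\Omega_+(1)\,\Omega_+(\varepsilon^2)} .\tag{3.4}$$
The last square root is the summand with $k=N$.

Now fix $0\le k<2N$. Put $X_i=P_iJP_{i+k}$ for $0\le i<2N-k$, and define
$$J_k=\sum_iX_i,\qquad S_k=\sum_i(X_iX_i^\top)^{1/2},\qquad S_k'=\sum_i(X_i^\top X_i)^{1/2}.$$
Each $X_i$ is a contraction, and $S_k,S_k'$ are block diagonal. Hence $0\preceq S_k,S_k'\preceq I$. Writing singular value decompositions $X_i=\sum_l\sigma_{il}x_{il}y_{il}^\top$, we obtain
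$$|\operatorname{tr}(\mathbf AJ_k)|\le\sum_{i,l}\sigma_{il}\,|\mathbf A^{1/2}x_{il}|\,|\mathbf A^{1/2}y_{il}|\le\sqrt{\operatorname{tr}(\mathbf AS_k)\operatorname{tr}(\mathbf AS_k')} .$$
Different blocks of $\Gamma^{1/2}J\Gamma^{1/2}$ are orthogonal in the Frobenius inner product. Therefore
$$\varepsilon^2\ge[J]^2\ge\sum_i4^{-2i-k-2}\|X_i\|_F^2 .$$
It follows that
$$[S_k]^2\le\sum_i4^{-2i}\|X_i\|_F^2\le4^{2+k}\varepsilon^2,\qquad[S_k']^2\le\sum_i4^{-2i-2k}\|X_i\|_F^2\le4^{2-k}\varepsilon^2 .$$
By (3.3) and (2.3),
$$|\operatorname{tr}(\mathbf AJ_k)|\le4\tau^2\sqrt{\Omega_+(2^k\varepsilon)\,\Omega_+(2^{-k}\varepsilon)} .$$
Finally $PJP=J_0+\sum_{k\ge1}(J_k+J_k^\top)$. Summing over $k$ and adding (3.4) completes the proof. ∎

*Proof of Theorem 3.1.* By (2.2) and Lemma 3.3, $r_n\le C_L(\ell_n+\Omega_2(2^{-N}))$. By Lemma 3.4 and (2.3), $\Omega_+(2^{-j})\le50\rho_{2^j}^2$ for all integers $j$. Lemma 3.5 now gives the upper bound.

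If $H^2(\mathbb P_u,\mathbb P_v)\le1/n$, the Hellinger affinity of the product measures is at least $(1-\frac1{2n})^n\ge\frac12$. Then $\int d\mathbb P_u^n\wedge d\mathbb P_v^n\ge1/8$, and Le Cam's two-point argument gives $r_n^2\ge\ell_n^2/32$.

Let $r>r_n$. By (2.2) and Lemma 3.3 there is an estimator of $q(u)$ with root mean squared error at most $r'=r+C_L\ell_n$. Reject $f=f_0$ if this estimator is at least $3r'$. Against $q(u)\ge6r'$ both error probabilities are at most $1/9$. Letting $r\downarrow r_n$ gives $\rho_n^2\le6(r_n+C_L\ell_n)\le C_Lr_n$. ∎

### 3.2 Rates

For a bounded nonnegative sequence $x$ define its polynomial exponent by $\mathrm e(x)=\sup\{\gamma\ge0:x_n=O(n^{-\gamma})\}$.

**Corollary 3.6.** *Under the assumptions of Theorem 3.1, the following hold for every law of $U$.*

*(i) If $\ell_n+\rho_n^2=O(n^{-\gamma})$ for some $\gamma\ge0$, then $r_n=O(n^{-\gamma}\log n)$. Consequently*
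$$\mathrm e(r)=\min\{\mathrm e(\ell),\ \mathrm e(\rho^2)\}.\tag{3.5}$$

*(ii) If $\ell_n=O(n^{-1/2})$ and $\sum_{j\ge0}2^{j/2}\rho_{2^j}^2<\infty$, then $r_n=O(n^{-1/2})$. Conversely, $r_n=O(n^{-1/2})$ implies that $\ell_n=O(n^{-1/2})$ and that the terms of this series are bounded.*

*Proof.* In (i) we have $\rho_{2^j}^2\le C2^{-j\gamma}$ for all integers $j$. So each summand in Theorem 3.1 is at most $C2^{-N\gamma}$. This gives "$\ge$" in (3.5), and the lower bound of the theorem gives "$\le$".

In (ii) put $a_j=2^{j/4}\rho_{2^j}$. This sequence is square summable over $\mathbb Z$. The sum in Theorem 3.1 equals $2^{-N/2}\sum_ka_{N-k}a_{N+k}$, which is at most $2^{-N/2}\sum_ja_j^2$. The converse follows from the lower bound. ∎

**Illustration 3.7.** Take a class from Illustration 2.1(ii) and $\theta(f)=\int f^2$. The error may be discrete or singular, and its Mellin transform may have zeros or vanish on intervals. In each case a lower bound with the optimal exponent can be proved by comparing two densities or by testing the single null hypothesis $f_0$. Moreover, if $\ell_n=O(n^{-1/2})$, then tests with radius $O(n^{-1/4-\delta})$ for some $\delta>0$ guarantee the existence of a root-$n$ consistent estimator.

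## 4 Lower bounds beyond testing

We now show that neither type 2 nor the sum over sample sizes can be dropped from Theorem 3.1. Throughout this section $\omega=1$, so that $\theta(f)=\int f^2(x)x^{2c-1}dx$. The constants in $\lesssim$ and $\asymp$ may depend on the error and on fixed parameters. They do not depend on $n$ or on resolution levels.

**Assumption 2.** *There are $p\ge0$, $c_1<\min(c,1)$ and $c_2>\max(c,1)$ such that for $b\in\{c_1,1,c_2\}$ we have $\mathbb EU^{b-1}<\infty$ and*
$$|\mathbb E\,U^{b-1+2\pi it}|\asymp(1+|t|)^{-p},\qquad t\in\mathbb R .$$

This holds with $p=1$ for multiplicative censoring if $c>0$, and for the Pareto density $x^{-2}\mathbb 1_{x>1}$ if $c<2$. It holds with $p=0$ for direct observations. In all three cases $c=1/2$, that is $\theta(f)=\int f^2$, is allowed.

### 4.1 Convex classes

Let $\mathcal S(s,R)$ be the ordinary smooth class of Neubert et al. (2024). It consists of the densities with
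$$\int(1+t^2)^s|\mathcal M_c[f](t)|^2dt\le R^2\qquad\text{and}\qquad\int x^{2c-2}f(x)\,dx\le R^2 .$$

**Theorem 4.1.** *Let Assumption 2 hold. Let $0<s<p+1/4$, and let $\sigma>s$ satisfy*
$$\Big(1-\frac s\sigma\Big)\Big(p+\max\big(\sigma,\tfrac12\big)\Big)\le\frac14 .\tag{4.1}$$
*Then there are $R>0$, a density $f_0$ and a convex class $\mathcal F\subseteq\mathcal S(s,R)$, symmetric about $f_0$ and satisfying Assumption 1, such that for all $n\ge2$:*

*(i) $r_n\gtrsim n^{-4s/(4s+4p+1)}$;*

*(ii) $\ell_n\lesssim n^{-\min\{1/2,\ s/(s+p)\}}$;*

*(iii) $\sup_{f_*\in\mathcal F}\rho_n^2(f_*)\lesssim(\log n)^9\,n^{-4\sigma/(4\sigma+4p+1)}$;*

*(iv) some density estimator satisfies $\sup_{f\in\mathcal F}\mathbb E\,\theta(\hat f-f)\lesssim(\log n)^9\,n^{-2\sigma/(2\sigma+2p+1)}$.*

*In particular $\mathrm e(r)<\min\{\mathrm e(\ell),\mathrm e(\rho^2)\}$.*

We discuss the result before proving it.

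**Remark 4.2.** Condition (4.1) holds whenever $\sigma$ is close enough to $s$. Two choices are of special interest.

If $p+1/8<s<p+1/4$, then (4.1) is strict at $\sigma=p+1/4$, because $p+\max(\sigma,1/2)\le2\sigma$ there. So we may take $\sigma>p+1/4$. Both conditions on $\ell_n$ and $\rho_n$ in Corollary 3.6(ii) then hold, but no estimator is root-$n$ consistent uniformly over $\mathcal F$.

If $\sigma=s(4p+2)/(4p+1)$ is at most $1/2$, then (4.1) is an equality and the exponents in (i) and (iv) agree. Up to logarithms, the number $\theta(f)$ then cannot be estimated with smaller error than the integrated squared error for the whole density.

**Illustration 4.3.** Table 1 lists three instances for $\theta(f)=\int f^2$. For the Pareto error, the spectral cut-off estimator attains the order in (i) on all of $\mathcal S(s,R)$, see Neubert et al. (2024, Corollary 3.5 and Table 1). For this error (i) is therefore the exact minimax rate.

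*Table 1: Exponents given by Theorem 4.1.*

| Error | $s$ | $\sigma$ | $\mathrm e(\ell)\ge$ | $\mathrm e(\rho^2)\ge$ | $\mathrm e(r)\le$ |
|---|---|---|---|---|---|
| none | $1/5$ | $2/5$ | $1/2$ | $8/13$ | $4/9$ |
| uniform or Pareto | $6/5$ | $4/3$ | $1/2$ | $16/31$ | $24/49$ |
| uniform or Pareto | $5/12$ | $1/2$ | $5/17$ | $2/7$ | $1/4$ |

The idea of the construction is as follows. We take an undetectable perturbation of high frequency and attach to it a detectable random marker of lower frequency. We also include markers which carry nothing. A test only has to notice a marker, whereas an estimator has to decide whether the marker carries a perturbation. We use so many markers that the data cannot identify the one present. We use so few that convex combinations cannot cancel the markers and keep the perturbations.

**Notation.** Let $F(x)=e^xf(e^x)$ be the density of $\log X$, so that $\theta(f)=\int e^{2(c-1)x}F^2(x)\,dx$. Choose $F_0$ smooth, positive and constant on $[0,1]$. Let it be proportional to $e^{-2(c_1-1)x}$ for $x\le-1$ and to $e^{-2(c_2-1)x}$ for $x\ge2$. This defines $f_0$.

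Take a compactly supported orthonormal wavelet of regularity larger than $\max(s,p)$. Let $\psi_{j1},\dots,\psi_{jD_j}$ be the wavelets of level $j$ supported in $[0,1]$. There is $j_0\ge1$ with $D_j\asymp2^j$ for $j\ge j_0$. Let $\mathcal W$ be the linear span of these wavelets for $j\ge j_0$. Write $\pi_j$ for the orthogonal projection onto those of level $j$, and $\Pi_j=\sum_{j_0\le i\le j}\pi_i$. With $H^r$ the Sobolev space on $\mathbb R$, we have (Meyer, 1992)
$$\|h\|_{H^r}^2\asymp\sum_j2^{2jr}\|\pi_jh\|_2^2\qquad\text{for }h\in\mathcal W,\ |r|\le\max(s,p).\tag{4.2}$$

We identify $h\in\mathcal W$ with $u=(h/F_0)\circ\log$ and write $Kh$ for $Ku$. We call $h$ *admissible* if $|h|\le F_0/2$. Then $F_0+h$ is a density, and we write $\theta_h$ and $\mathbb P_h$ for its functional and the law of $Y$. Lemma B.1 collects the consequences of Assumption 2.

*Proof of Theorem 4.1.* Put $\kappa=s/\sigma$ and $\lambda=2p(1-\kappa)+1/2$. Condition (4.1) says that the affine function $x\mapsto\lambda-2s+(2\sigma-1)x$ is nonpositive at $x=\kappa$ and at $x=1$. Hence
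$$2^{m(\lambda-2s)}\le2^{j(1-2\sigma)}\qquad\text{whenever }\kappa m\le j\le m.\tag{4.3}$$

*Step 1: a random class.* For an integer $m\ge j_0/\kappa$ let $\nu_m$ be the law of
$$a=\eta\,2^{-ms}\Big(\sum_{\kappa m\le j<m}\Phi_j+b\,\Phi_m\Big),\qquad\Phi_j=D_j^{-1/2}\sum_{k=1}^{D_j}\zeta_{jk}\psi_{jk}.$$
Here the $\zeta_{jk}$ are uniform on $\{-1,1\}$, $b$ is uniform on $\{0,1\}$, and all are independent. The small constant $\eta\in(0,1]$ is fixed in Step 2.

The supports within one level have bounded overlap, so $\|\Phi_j\|_\infty\lesssim1$. Thus $\|a\|_\infty\lesssim\eta\,m2^{-ms}\lesssim\eta$, and every value of $a$ is admissible for small $\eta$. By (4.2) and Lemma B.1(i),
$$\|a\|_{H^s}\lesssim1,\qquad n_m\|Ka\|_0^2\le C_1m2^{m\lambda},\qquad n_m:=\lfloor2^{m(2s+2p+1/2)}\rfloor .\tag{4.4}$$

Let $B_m=\lceil\exp(C_0m2^{m\lambda})\rceil$, with $C_0$ fixed in Step 3. Draw $a_{m,1},\dots,a_{m,B_m}$ from $\nu_m$, independently for all indices. Let $\mathcal C$ be the set of finite sums
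$$h=\sum_{m,i}w_{m,i}\,a_{m,i},\qquad\sum_{m,i}|w_{m,i}|\le1,\tag{4.5}$$
and let $\mathcal F$ consist of the densities with $F\in F_0+\mathcal C$.

This class is convex and symmetric about $f_0$. It satisfies Assumption 1 with $L=2$, the norm being twice the Minkowski functional of $\mathcal C$. The function $e^{(c-1)x}F_0$ is a Schwartz function and $e^{2(c-1)x}F_0$ is integrable. Together with (4.4) this gives $\mathcal F\subseteq\mathcal S(s,R)$ for some $R$.

*Step 2: estimation is hard under $\nu_m$.* Let the sample size be $n_m$. Write $a=h'+bt$ with $t=\eta2^{-ms}\Phi_m$, and condition on the marker $h'$. The density of $\mathbb P_{h'+t}$ with respect to $\mathbb P_{h'}$ is $1+\sum_k\zeta_{mk}v_k$, where
$$v_k=\eta\,2^{-ms}D_m^{-1/2}\,\frac{K\psi_{mk}}{1+Kh'} .$$
Let $\Gamma$ be the Gram matrix of the $v_k$ in $L^2(\mathbb P_{h'})$. Since $1+Kh'\ge1/2$, Lemma B.1(i) and (4.2) bound its operator norm by a constant times $\eta^22^{-2m(s+p)}/D_m$. Hence $n_m\|\Gamma\|_F\lesssim\eta^2$. By Lemma A.2 we can fix $\eta$ so that, given $h'$, the laws of the sample under $b=0$ and $b=1$ are within total variation distance $1/8$.

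Put $\Delta_m=e^{-2|c-1|}\eta^22^{-2ms}/6$. Then
$$\theta_{h'+t}+\theta_{h'-t}-2\theta_{h'}=2\int e^{2(c-1)x}t^2(x)\,dx\ge12\Delta_m .$$
By symmetry of $t$, we have $\theta_{h'+t}\ge\theta_{h'}+6\Delta_m$ with probability at least $1/2$.

For an estimator $\hat\theta$ consider the event $E=\{\hat\theta\ge\theta_{h'}+3\Delta_m\}$. If $b=0$, then $E$ forces an error of at least $3\Delta_m$. If $b=1$, then $E^c\cap\{\theta_{h'+t}\ge\theta_{h'}+6\Delta_m\}$ does so. The two conditional probabilities sum to at least $1-\frac18-\frac12$. So for every estimator, with $a\sim\nu_m$,
$$\mathbb P\big(|\hat\theta-\theta_a|\ge3\Delta_m\big)\ge3/16 .\tag{4.6}$$

*Step 3: it remains hard on the sampled points.* Let $\Lambda(a)=\Delta_m\lfloor\theta_a/\Delta_m\rfloor$. This takes at most $C2^{2ms}$ values. Let $\mu_m$ be the joint law of $(\Lambda(a),Y_1,\dots,Y_{n_m})$ for $a\sim\nu_m$. Let $\hat\mu_m$ be the same law for $a=a_{m,i}$ with a uniformly chosen index $i\le B_m$. By Lemma A.3 and (4.4), for $C_0$ large enough,
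$$\mathbb E\,\mathrm{TV}(\hat\mu_m,\mu_m)\le\Big(C2^{2ms}e^{C_1m2^{m\lambda}}/B_m\Big)^{1/2}\le2^{-m}/64 .$$
By Markov's inequality, with probability at least $3/4$ we have $\mathrm{TV}(\hat\mu_m,\mu_m)\le1/16$ for all $m$. Suppose that this event occurs.

By (4.6), the set $\{|\hat\theta-\Lambda|\ge2\Delta_m\}$ has $\mu_m$-probability at least $3/16$, and so $\hat\mu_m$-probability at least $1/8$. On this set $|\hat\theta-\theta_a|\ge\Delta_m$. Hence $r_{n_m}^2\ge\Delta_m^2/8$. Since $r_n$ is nonincreasing, taking the least $m\ge j_0/\kappa$ with $n_m\ge n$ proves (i).

*Step 4: the markers cannot be cancelled.* Fix $j\ge j_0$. The functions $a_{m,i}$ which can have a component at level $j$ are indexed by $I_j=\{(m,i):j\le m\le j/\kappa\}$. Let $Z_j$ be the $D_j\times I_j$ matrix of their signs at level $j$. For $h$ as in (4.5) define $z^{(j)}\in\mathbb R^{I_j}$ by
$$z^{(j)}_{m,i}=\eta2^{-ms}w_{m,i}\quad(m>j),\qquad z^{(j)}_{j,i}=\eta2^{-js}w_{j,i}\,b_{j,i},$$
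where $b_{j,i}$ is the value of $b$ in $a_{j,i}$. Then $\|\pi_jh\|_2=D_j^{-1/2}|Z_jz^{(j)}|$. Moreover, $z^{(j)}$ lies in the deterministic set
$$T_j=\Big\{z\in\mathbb R^{I_j}:\ \sum_{m,i}2^{ms}|z_{m,i}|\le1\Big\}.$$
For a standard normal vector $\gamma$, (4.3) gives
$$\mathbb E\sup_{z\in T_j}|\langle\gamma,z\rangle|\le\sum_{j\le m\le j/\kappa}2^{-ms}\sqrt{2\log(2B_m)}\lesssim j^{3/2}\,2^{j(1/2-\sigma)} .$$
Apply Lemma A.4, and then Markov's inequality with failure probability $1/(8j^2)$. With probability at least $3/4$ we obtain, for all $j\ge j_0$ and all $h$ as in (4.5),
$$\big|\,\|\pi_jh\|_2-|z^{(j)}|\,\big|\le Cj^42^{-j\sigma}.\tag{4.7}$$
We now fix a realisation for which both (4.7) and the event of Step 3 hold.

Let $j<j'\le j/\kappa$. The coordinates of $z^{(j')}$ with $m\le j/\kappa$ are bounded in modulus by the same coordinates of $z^{(j)}$, because $m\ge j'>j$. The remaining coordinates have Euclidean norm at most $2^{-sj/\kappa}=2^{-j\sigma}$. Using (4.7) at both levels gives
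$$\|\pi_{j'}h\|_2\le\|\pi_jh\|_2+Cj^42^{-j\sigma}.$$
For the higher levels, (4.2) and (4.4) give $\sum_{j'>j/\kappa}\|\pi_{j'}h\|_2^2\lesssim2^{-2j\sigma}$. Since $\mathcal C-\mathcal C=2\mathcal C$, we conclude that
$$\|h-h_*\|_2^2\lesssim j\,\|\Pi_j(h-h_*)\|_2^2+j^92^{-2j\sigma}\qquad\text{for all }h,h_*\in\mathcal C,\ j\ge j_0.\tag{4.8}$$

*Step 5: testing and density estimation.* For densities $f,f_*$ given by $h,h_*\in\mathcal C$ we have $\theta(f-f_*)\asymp\|h-h_*\|_2^2$. By (4.8) and Lemma B.1(iv),
$$\rho_n^2(f_*)\lesssim j\,2^{j(2p+1/2)}/n+j^92^{-2j\sigma}.$$
Choosing $2^j\asymp n^{2/(4\sigma+4p+1)}$ proves (iii).

Let $\bar\Xi$ be the sample mean of the statistic in Lemma B.1(iii), so that $\mathbb E\|\bar\Xi-\Pi_jh\|_2^2\lesssim2^{j(2p+1)}/n$. Fix a dense sequence in $\mathcal C$. Let $\hat h$ be its first element that minimises $\|\Pi_j\hat h-\bar\Xi\|_2$ over $\mathcal C$ up to $1/n$. Then $\|\Pi_j(\hat h-h)\|_2\le2\|\bar\Xi-\Pi_jh\|_2+1/n$. Now (4.8) with $2^j\asymp n^{1/(2\sigma+2p+1)}$ proves (iv).

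*Step 6: the two-point modulus.* Let $h,h_*\in\mathcal C$ with $H^2(\mathbb P_h,\mathbb P_{h_*})\le1/n$. By Lemma B.1(ii), $\|h-h_*\|_{H^{-p}}\lesssim n^{-1/2}$. By duality and (4.4),
$$|\theta_h-\theta_{h_*}|=\Big|\int e^{2(c-1)x}(2F_0+h+h_*)(h-h_*)\,dx\Big|\lesssim\|h-h_*\|_{H^{-s}} .$$
For $s\ge p$ this is $O(n^{-1/2})$. For $s<p$, interpolation between $H^{-p}$ and $H^s$ bounds it by a constant times $(n^{-1/2})^{2s/(s+p)}$. This proves (ii). ∎

### 4.2 Ellipsoids at a fixed sample size

The following result shows that the sum in Theorem 3.1 cannot be replaced by $\rho_n^2$, even at the cost of a power of $\log n$. It is proved in Appendix B.

**Proposition 4.4.** *Let $c=1$, and let Assumption 2 hold with $p>0$. There is $\delta>0$ such that for infinitely many $n$ there is an ellipsoid, depending on $n$ and satisfying Assumption 1 with $L=1$, on which*
$$r_n\ge n^\delta(\ell_n+\rho_n^2)>0 .$$

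## Appendix

### A Auxiliary results

**Lemma A.1.** *Let $E$ be a real vector space with a seminorm $\|\cdot\|$, let $T$ be a linear map from $E$ into a real Hilbert space, and let $\phi$ be a linear form on $E$. Let $\varepsilon>0$, and suppose that*
$$\Omega=\sup\{|\phi(x)|:\|x\|\le1,\ |Tx|\le\varepsilon\}<\infty .$$
*Then there is a vector $z$ with $|z|\le\Omega/\varepsilon$ and $|\phi(x)-\langle z,Tx\rangle|\le\Omega\|x\|$ for all $x\in E$.*

*Proof.* Equip the product of the two spaces with the seminorm $\max(\|x\|,|y|/\varepsilon)$. The form $(x,Tx)\mapsto\phi(x)$ on the graph of $T$ is bounded by $\Omega$ times this seminorm. Extend it with the same bound by the Hahn–Banach theorem. Let $z$ represent the restriction of the extension to the second factor. Its restriction to the first factor is then $x\mapsto\phi(x)-\langle z,Tx\rangle$. ∎

**Lemma A.2.** *(i) Let $P$ be a probability measure, let $v\ge-1$ be a random centred element of $L^2(P)$, and let $v'$ be an independent copy. Then*
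$$1+\chi^2\big(\mathbb E[((1+v)P)^n],\,P^n\big)\le\mathbb E\exp\big(n\langle v,v'\rangle_{L^2(P)}\big).$$

*(ii) Let $\Gamma$ be a symmetric matrix with $\|\Gamma\|_F<1$. Let $\xi,\xi'$ be independent vectors which are both standard normal, or both consist of independent uniform signs. Then $\mathbb E\exp(\xi^\top\Gamma\xi')\le(1-\|\Gamma\|_F^2)^{-1/2}$.*

*Proof.* By Fubini's theorem the left side in (i) equals $\mathbb E(1+\langle v,v'\rangle)^n$. Moreover $0\le1+\langle v,v'\rangle\le e^{\langle v,v'\rangle}$.

For normal vectors the expectation in (ii) equals $\prod_i(1-\mu_i^2)^{-1/2}\le(1-\sum_i\mu_i^2)^{-1/2}$, where the $\mu_i$ are the eigenvalues of $\Gamma$. Since $\cosh x\le e^{x^2/2}$, replacing a vector of signs by a normal vector cannot decrease the expectation. We do this twice. ∎

The next lemma is a second moment version of soft covering.

**Lemma A.3.** *Let $\nu$ be a prior with finite support, and suppose that $n\|Ku\|_0^2\le S$ on this support. Let $\Lambda$ be a function of $u$ taking at most $M$ values. Let $\mu$ be the joint law of $(\Lambda(u),Y_1,\dots,Y_n)$ under $\nu$. Let $\hat\mu$ be this law under the empirical measure of $B$ independent draws from $\nu$. Then $\mathbb E\,\mathrm{TV}(\hat\mu,\mu)\le(Me^S/B)^{1/2}$.*

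*Proof.* The likelihood ratio $R_u=d\mathbb P_u^n/d\mathbb P_0^n$ satisfies $\mathbb E_0^nR_u^2=(1+\|Ku\|_0^2)^n\le e^S$. For each value $l$, the density of $\hat\mu(\{l\}\times\cdot)$ is an average of $B$ independent copies of $\mathbb 1\{\Lambda(u)=l\}R_u$. Its mean is the density of $\mu(\{l\}\times\cdot)$. Their expected distance in $L^1(\mathbb P_0^n)$ is therefore at most $(\nu(\Lambda=l)e^S/B)^{1/2}$. Sum over $l$ and apply the Cauchy–Schwarz inequality. ∎

The following is the matrix deviation inequality of Liaw, Mehrabian, Plan and Vershynin (2017), specialised to signs. See also Vershynin (2018, Theorem 9.1.1).

**Lemma A.4.** *Let $Z$ be a $D\times M$ matrix of independent uniform signs, let $T\subset\mathbb R^M$ be bounded, and let $\gamma$ be standard normal in $\mathbb R^M$. Then, with a universal constant $C$,*
$$\mathbb E\sup_{z\in T}\big|\,|Zz|-\sqrt D\,|z|\,\big|\le C\,\mathbb E\sup_{z\in T}|\langle\gamma,z\rangle| .$$

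### B Proofs of Section 4

**Lemma B.1.** *Let Assumption 2 hold, let $h,h_*$ be admissible, and let $j\ge j_0$.*

*(i) $\|Kw\|_0\lesssim\|w\|_{H^{-p}}$ for all $w\in\mathcal W$.*

*(ii) $\|h-h_*\|_{H^{-p}}\lesssim H(\mathbb P_h,\mathbb P_{h_*})$.*

*(iii) There is a statistic $\Xi(Y)$ with values in $\Pi_j\mathcal W$, not depending on $h$, which under $\mathbb P_h$ has mean $\Pi_jh$ and a covariance operator of norm at most $C2^{2jp}$.*

*(iv) For $n\ge2$ there is a test of $h_*$ with both error probabilities at most $1/8$ against all admissible $h$ with $\|\Pi_j(h-h_*)\|_2^2\ge C2^{j(2p+1/2)}/n$.*

*Proof.* Let $\varrho$ be the law of $\log U$. The density of $\log Y$ under $\mathbb P_h$ is $G_h=(F_0+h)*\varrho$. These densities are uniformly bounded.

(i) Since $\log F_0$ is Lipschitz, $G_0\gtrsim F_0$. Hence $1/G_0(y)\lesssim\sum_{i=1,2}e^{2(c_i-1)y}$. By Plancherel's identity and Assumption 2,
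$$\|Kw\|_0^2=\int\frac{(w*\varrho)^2}{G_0}\lesssim\sum_{i=1,2}\|e^{(c_i-1)\cdot}\,w\|_{H^{-p}}^2\lesssim\|w\|_{H^{-p}}^2 .$$
The last step holds because $w$ is supported in $[0,1]$, and multiplication by a smooth compactly supported function is bounded on $H^{-p}$.

(ii) Assumption 2 with $b=1$ gives $\|h-h_*\|_{H^{-p}}\lesssim\|G_h-G_{h_*}\|_2$. For uniformly bounded densities the right side is at most a constant times the Hellinger distance.

(iii) For $w\in\Pi_j\mathcal W$ define $\tilde w\in L^2(\mathbb R)$ by dividing the Fourier transform of $w$ by the complex conjugate of that of $\varrho$. Then $\int\tilde wG_h=\int w(F_0+h)$ and $\|\tilde w\|_2\lesssim\|w\|_{H^p}\lesssim2^{jp}\|w\|_2$. Define $\Xi$ by $\langle\Xi(y),w\rangle=\tilde w(\log y)-\int wF_0$. Its mean is $\Pi_jh$, and the variance of $\langle\Xi,w\rangle$ is at most $\|G_h\|_\infty\|\tilde w\|_2^2$.

(iv) Let $\bar\Xi_1,\bar\Xi_2$ be the means of $\Xi$ over two disjoint subsamples of size $\lfloor n/2\rfloor$. The statistic $\langle\bar\Xi_1-\Pi_jh_*,\bar\Xi_2-\Pi_jh_*\rangle$ has mean $\mu=\|\Pi_j(h-h_*)\|_2^2$. Put $v=2^{j(2p+1/2)}/n$. The space $\Pi_j\mathcal W$ has dimension $O(2^j)$, so by (iii) the variance is at most $C(v^2+v\mu)$. Reject when the statistic exceeds a large multiple of $v$, and apply Chebyshev's inequality. ∎

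The last proof applies a second order information inequality (Bhattacharyya, 1946) to a biased estimator, in the spirit of Brown and Low (1991). The hard part of the functional is a bilinear term. Such terms also drive the semiparametric lower bounds of Robins, Tchetgen Tchetgen, Li and van der Vaart (2009).

*Proof of Proposition 4.4.* Let $j$ be large and $\eta$ small, and put
$$D=D_j,\qquad j'=j+\lceil j/(8p)\rceil,\qquad T=2^{(j'-j)p}\asymp D^{1/8},\qquad R=\eta2^{-j'/2}.$$
For $x,y\in\mathbb R^D$ with $|x|^2+|y|^2\le1$ define
$$h_{x,y}=R\sum_{k=1}^D\big(x_k\psi_{jk}+(x_k+y_k/T)\psi_{j'k}\big).$$
These functions are admissible and form an ellipsoid. Take $n=\lceil D^{2p+1/2}T^2/R^2\rceil$, which is at most a fixed power of $D$. Since $F_0$ is constant on $[0,1]$ and $c=1$, the functional equals
$$\theta(x,y)=\theta(f_0)+R^2\big(2|x|^2+2\langle x,y\rangle/T+|y|^2/T^2\big).$$

We have $\|h_{x,y}\|_2\le2\|\Pi_jh_{x,y}\|_2+R/T$. So Lemma B.1(iv) gives $\rho_n^2\lesssim R^2/T^2\asymp R^2D^{-1/4}$. Also $|\theta_h-\theta_{h_*}|\lesssim R\|h-h_*\|_2$ on the ellipsoid. So Lemma B.1(ii) and (4.2) give $0<\ell_n\lesssim R\,2^{j'p}n^{-1/2}\lesssim R^2D^{-1/4}$. It remains to prove $r_n\gtrsim R^2/T$.

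Let $\hat\theta$ have root mean squared error at most $r$ on the ellipsoid. Its mean $M(x,y)$ is a polynomial with $|M-\theta|\le r$ there. Put $\Box=\sum_k\partial_{x_k}\partial_{y_k}$, so that $\Box\theta=2DR^2/T$.

Let $\alpha_k,\beta_k$ be the scores of one observation with respect to $x_k,y_k$, and let $\Gamma_\alpha,\Gamma_\beta$ be their covariance matrices. The density of one observation is affine in $(x,y)$. Hence
$$\Box M=\mathbb E\Big[(\hat\theta-M)\sum_{i\ne i'}\sum_k\alpha_k(Y_i)\beta_k(Y_{i'})\Big].$$
The scores are centred, so the double sum has second moment at most $2n^2\operatorname{tr}(\Gamma_\alpha\Gamma_\beta)$. By Lemma B.1(i) and (4.2), the operator norms satisfy $\|\Gamma_\alpha\|\lesssim R^2D^{-2p}$ and $\|\Gamma_\beta\|\lesssim R^2T^{-4}D^{-2p}$. Thus, throughout the ellipsoid,
$$|\Box M|\lesssim r\,n\sqrt D\,R^2T^{-2}D^{-2p}\lesssim rD .\tag{B.1}$$

Substitute $x=(\xi+\xi')/2$ and $y=(\xi-\xi')/2$ with $|\xi|,|\xi'|\le1$. These points lie in the ellipsoid, and $\Box$ becomes the difference of Laplacians $\Delta_\xi-\Delta_{\xi'}$. Let $\nu$ be the probability measure proportional to the Green function of the unit ball of $\mathbb R^D$ with pole at $0$. For smooth $g$, Green's formula gives
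$$\int\Delta g\,d\nu=2D\big(\bar g-g(0)\big),$$
where $\bar g$ is the mean of $g$ over the unit sphere. Applying this in each variable yields
$$\Big|\iint\Box(M-\theta)\,d\nu\,d\nu\Big|\le8Dr .$$
Together with (B.1) we obtain $2DR^2/T\lesssim Dr$. Therefore $r_n\gtrsim D^{1/8}(\ell_n+\rho_n^2)$, which proves the claim for small $\delta$ and all large $j$. ∎
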